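# On Source Model Key Agreement with a Side Source Hidden from the Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abin and Gohari certify that an upper bound on the secret key capacity equals $I(X;Y)$ by exhibiting a *witness*: a variable generated from $(X,Y)$ that makes $X$ and $Y$ conditionally independent and is independent of the eavesdropper's $Z$. We ask whether a protocol stands behind this certificate. We let the legitimate parties use an independent side source that the eavesdropper does not observe, and we subtract its full key capacity from their rate. For finite sources, we give a multi-letter formula for the resulting *assisted capacity* and a single-letter criterion for it to equal $I(X;Y)$. If the transcript must also reveal only $o(n)$ bits about $Z^n$, the assisted capacity equals $I(X;Y)$ exactly when a witness exists. For binary $X,Y$ and $Z$ a function of $(X,Y)$, the assisted capacity equals the Gohari–Anantharam bound. For the XOR source it is therefore $I(X;Y)$. It follows that no upper bound that is subadditive with respect to side sources can prove the XOR conjecture of Abin and Gohari, and that their two conjectures are incompatible. The XOR conjecture itself is not decided here.

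## 1 Introduction

In the source model [2, 3], Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$, drawn i.i.d. from $P_{X,Y,Z}$. Alice and Bob alternately send public messages $F=(F_1,\dots,F_r)$, with Alice speaking in the odd rounds. They may randomize privately, and $r$ is unrestricted. They then output keys $K_A,K_B\in\mathcal K$. A rate $R$ is achievable if some sequence of codes satisfies
$$\mathbb P[K_A\ne K_B]\to0,\qquad \tfrac1nH(K_A)\to R,\qquad \tfrac1n\log|\mathcal K|\to R,\qquad I(K_A;Z^n,F)=o(n).$$
The supremum of achievable rates is $S(X;Y\|Z)$. One-way communication gives
$$S(X;Y\|Z)\ge H(X|Z)-H(X|Y).\tag{1}$$
Improving on Renner and Wolf [5], Gohari and Anantharam [4] proved
$$S(X;Y\|Z)\le\Psi(X;Y\|Z)\triangleq\inf_J\max_{(U,V)-(X,Y)-(J,Z)} I(X;Y|J)+I(U;J|V)-I(U;Z|V).\tag{2}$$
A constant $J$ shows that $\Psi\le I(X;Y)$.

Abin and Gohari [1] studied when a constant $J$ is optimal. Their certificate is a random variable $T$ satisfying
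$$I(T;Z|X,Y)=I(X;Y|T)=I(T;Z)=0,\tag{3}$$
which we call a *witness*. Every *XOR source* (binary $X,Y$ and $Z=X\oplus Y$) has a witness, and $\Psi=I(X;Y)$ for these sources. They nevertheless conjectured that $S<I(X;Y)$ for some XOR source [1, Conjecture 2]. As a route to a proof, they introduced the capacity $S_\Delta$ of codes that keep $\frac1nH(Z^n|F)$ asymptotically at least $\Delta$.

We will use the extreme case $\Delta=H(Z)$. Call a sequence of codes *discreet* if $I(F;Z^n)=o(n)$, and write $S_\circ$ for the corresponding capacity.

### 1.1 Overview of our contributions

In [1] the witness is a device for solving an optimization problem. Does it also describe a way of generating keys? The difficulty is that $T$ depends on both $X$ and $Y$, so neither party can sample it. We show that they can sample it, at no net cost, using noise that Eve does not observe.

**Definition 1.** A *side source* is a pair $(A,B)$ on finite alphabets that is independent of $(X,Y,Z)$. The *assisted capacity* is
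$$S^+(X;Y\|Z)\triangleq\sup_{(A,B)}\big[S(X,A;Y,B\|Z)-I(A;B)\big].$$
Replacing $S$ by $S_\circ$ defines $S_\circ^+$.

The subtracted term is the entire key capacity of the side source. The protocols are ordinary interactive ones.

#### 1.1.1 Main Contribution 1

We determine both assisted capacities, in multi-letter form, for every finite source (Theorem 1). The main step is that any $T$ generated from $(X,Y)$ can be delivered to Alice at the price $I(T;Y|X)$.

The condition for reaching $I(X;Y)$ then reduces to a single letter (Theorem 2). In particular,
$$S_\circ^+(X;Y\|Z)=I(X;Y)\quad\Longleftrightarrow\quad\text{a witness exists.}$$
Thus the sufficient condition of [1] is the exact answer to a coding problem.

#### 1.1.2 Main Contribution 2

For binary sources we obtain the following.

- If $Z$ is a function of $(X,Y)$, then $S^+=S_\circ^+=\Psi$ (Corollary 1).
- Every upper bound that is subadditive with respect to side sources is at least $I(X;Y)$ on XOR sources. Moreover, Conjectures 1 and 2 of [1] cannot both hold (Section 4).
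- For an XOR source with full support, an explicit side source gives exactly $S(X,A;Y,B\|Z)=I(X;Y)+I(A;B)$ (Theorem 3).
- For an XOR source with full support, $S_\circ=I(X;Y)$ if and only if two of $X,Y,Z$ are independent (Theorem 4). Hence side sources strictly help discreet codes.

**Earlier work.** Chitambar, Fortescue and Hsieh [7] studied the companion question of when $S=I(X;Y|Z)$. Tyagi [6] characterized the communication needed to reach $I(X;Y)$ when $Z$ is constant. Our Theorem 4 uses his single-letterization and his observation on binary sources.

The closest recent result is due to Pirandola [8]. With separable or PPT operations, the quantum capacity of the amplitude-damping channel equals the Shannon capacity of the Z-channel. Measuring the reference, output and environment of that channel gives an XOR source with one zero entry. There the mutual information is reached by allowing operations beyond interactive communication, whereas we keep the operations and add a source.

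Definition 1 is modeled on the potential capacities of Winter and Yang [9], with the partner source required to be hidden from Eve. Ideas borrowed for the proofs are credited where they are used.

Section 2 computes the assisted capacities, and Section 3 determines when they equal $I(X;Y)$. Section 4 draws consequences for upper bounds. Section 5 treats the XOR source. The remaining proofs are in the Appendix.

*Notation and Definitions:* Alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. We write $U-X-Y$ for a Markov chain, $U^t=(U_1,\dots,U_t)$ and $U_i^j=(U_i,\dots,U_j)$. The *deficits* are
$$D=I(X;Y)-S,\qquad D^+=I(X;Y)-S^+,\qquad D^+_\circ=I(X;Y)-S^+_\circ .$$
Thus $D^+(X;Y\|Z)=\inf_{(A,B)}D(X,A;Y,B\|Z)$.

## 2 The assisted capacity

For an arbitrary sequence $F=(F_1,\dots,F_r)$ jointly distributed with $(X,Y)$, let
$$L(F;X,Y)\triangleq\sum_{t\text{ odd}}I(F_t;Y|F^{t-1})+\sum_{t\text{ even}}I(F_t;X|F^{t-1}).$$
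Expand $I(X,F_t;Y|F^{t-1})$ in two ways for odd $t$, do the symmetric expansion for even $t$, and sum. This gives
$$L(F;X,Y)=I(X;Y)-I(X;Y|F)+\sum_{t\text{ odd}}I(F_t;Y|X,F^{t-1})+\sum_{t\text{ even}}I(F_t;X|Y,F^{t-1}).\tag{4}$$
The last two sums vanish when $F$ is an interactive transcript. Define
$$G(X;Y\|Z)\triangleq\min_{T-(X,Y)-Z}\ I(X;Y|T)+I(T;Z),\tag{5}$$
$$\Gamma(X;Y\|Z)\triangleq\inf_{r\ge0,\ (F,T)-(X,Y)-Z}\ L(F;X,Y)+I(X;Y|F,T)+I(T;Z|F).\tag{6}$$

The objective in (5) is the dual function $g$ of [1], restricted to $I(T;Z|X,Y)=0$. Its infimum is $H(Z)$ plus the lower convex envelope of $Q_{X,Y}\mapsto I_Q(X;Y)-H_Q(Z)$, evaluated at $P_{X,Y}$, and is therefore attained. Hence $G=0$ exactly when a witness exists.

If $(F,T)$ in (6) is required to be generated interactively, then $I(X;Y)-\Gamma$ becomes the lower bound of [4]. No such requirement is imposed here.

**Theorem 1.** *For every finite source,*
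$$S^+(X;Y\|Z)=I(X;Y)-\inf_n\tfrac1n\Gamma(X^n;Y^n\|Z^n),$$
$$S^+_\circ(X;Y\|Z)=I(X;Y)-\inf_n\tfrac1nG(X^n;Y^n\|Z^n).$$

We need two lemmas. The first expresses standard coding steps in terms of deficits. Its proof is in Appendix A.1.

**Lemma 1.** *Let $\mathsf D$ be any of $D,D^+,D_\circ^+$. The following statements hold, as do their versions with Alice and Bob exchanged.*

(a) *If $U-X-(Y,Z)$, then $\mathsf D(X,U;Y\|Z)=\mathsf D(X;Y\|Z)$.*

(b) *For a side source, $\mathsf D(X,A;Y,B\|Z)\le\mathsf D(X;Y\|Z)$. Equality holds for $D^+$ and $D_\circ^+$.*

(c) *(Passing $U$.) If $U$ is a function of $X$, then $\mathsf D(X;Y\|Z)\le\mathsf D(X;Y,U\|Z)$.*

(d) *(Announcing $U$.) Let $U$ be a function of $X$. For $D_\circ^+$, assume also that $I(U;Z)=0$. Then*
$$\mathsf D(X;Y\|Z)\le I(U;Y)+\sum_uP_U(u)\,\mathsf D(X;Y\|Z\mid U=u).$$

(e) *$\mathsf D(X,T;Y,T\|Z)\le I(X;Y|T)+I(T;Z)$, and $\mathsf D(X;Y\|Z)\le I(X;Z)$.*

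The second lemma is where the side source is used.

**Lemma 2 (delivery).** *Let $\mathsf D\in\{D^+,D^+_\circ\}$ and $T-(X,Y)-Z$. Then*
$$\mathsf D(X;Y\|Z)\le\mathsf D(X,T;Y\|Z).$$

The construction combines a randomly shifted table, as in secure computation from correlated randomness [10], with the selection of one port among many, as in port-based teleportation and convex splitting [11–13]. Our additional requirement is that the mutual information in the unused entries be recovered without exposing $X$ or $Y$.

*Proof.* Identify $\mathcal X$ with a cyclic group, and let $d=|\mathcal Y|$. Extend $P_{T|X,Y}$ arbitrarily outside the support of $P_{X,Y}$. Fix $\delta>0$ and an integer $N$.

Let $\Sigma$ be uniform on $\mathcal X$. Independently, let $B_{ij}$ be i.i.d. uniform on $\mathcal Y$, for $i\in\mathcal X$ and $1\le j\le N$. Given these variables, draw independently
$$A_{ij}\sim P_{T|X,Y}(\,\cdot\,|\,i-\Sigma,\ B_{ij}).$$
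The side source is $A=(\Sigma,(A_{ij}))$ and $B=(B_{ij})$. By Lemma 1(b), attaching it does not change $\mathsf D$.

*Choosing a row.* Alice passes $\Theta=X+\Sigma$ to Bob, by (c). The index $\Theta$ is uniform and independent of $(X,Y,Z,B)$. Given $(X,Y,Z,\Theta,B)$, the $A_{ij}$ are independent with laws
$$P_{T|X,Y}(\,\cdot\,|\,X+i-\Theta,\ B_{ij}).\tag{7}$$

*Choosing a column.* Call a word of length $N-1$ *balanced* if no letter occurs in it more than $(1+\delta)N/d-1$ times. Using (a), Bob draws $J\in\{0,\dots,N\}$ so that, for $j\ge1$,
$$\mathbb P[J=j\mid Y,\Theta,B]=\frac{d}{(1+\delta)N}\,\mathbf 1[B_{\Theta j}=Y]\,\mathbf 1[\text{row }\Theta\text{ without entry }j\text{ is balanced}].$$
The remaining probability goes to $J=0$. This is a valid distribution: if any term is nonzero, then $Y$ occurs at most $(1+\delta)N/d$ times in row $\Theta$.

When $J\ge1$, let $B'$ be the table $B$ without the entry $B_{\Theta J}$. For $j\ge1$,
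$$\mathbb P[\Theta=i,J=j,B'=b'\mid X,Y,Z]=\frac{\mathbf 1[\text{row }i\text{ of }b'\text{ is balanced}]}{|\mathcal X|\,(1+\delta)N\,d^{|\mathcal X|N-1}},\tag{8}$$
which does not depend on $(X,Y,Z)$. Hence the event $\{J=0\}$ is independent of $(X,Y,Z)$. By the law of large numbers, its probability $p$ tends to $\delta/(1+\delta)$ as $N\to\infty$.

*Recovering the rest of the table.* Bob announces whether $J=0$. By (d) this costs at most $h(p)$. Given $J=0$, the deficit is at most $\log|\mathcal Z|$, by (e).

Given $J\ge1$, Bob passes $(J,B')$ to Alice. Both now hold $C=(\Theta,J,B')$. Since $B_{\Theta J}=Y$, Bob's observation is equivalent to $(Y,C)$. Alice's observation is equivalent to $(X,A_{\Theta J},C)$ together with the other $A_{ij}$. By (7), those other entries are generated from $(X,C)$ alone, so (a) removes them.

By (7) and (8), $(X,Y,Z,A_{\Theta J})$ has the law of $(X,Y,Z,T)$ and is independent of $C$. So (b) removes $C$, and we obtain
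$$\mathsf D(X;Y\|Z)\le h(p)+p\log|\mathcal Z|+(1-p)\,\mathsf D(X,T;Y\|Z).$$
Let $N\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 1. Achievability.* Let $\mathsf D\in\{D^+,D_\circ^+\}$ and $T-(X,Y)-Z$. Lemma 2, followed by Lemma 1(c) and (e), gives
$$\mathsf D(X;Y\|Z)\le\mathsf D(X,T;Y,T\|Z)\le I(X;Y|T)+I(T;Z).\tag{9}$$
Thus $D_\circ^+\le G$.

Now take any $(F,T)$ in (6). Deliver $F_1$ to Alice by Lemma 2, and let her announce it:
$$D^+(X;Y\|Z)\le I(F_1;Y)+\sum_fP_{F_1}(f)\,D^+(X;Y\|Z\mid F_1=f).$$
The Markov chain in (6) persists given $F_1=f$. We can therefore deliver $F_2$ to Bob and continue through $F_r$. Applying (9) at the end yields $D^+\le\Gamma$.

To pass to blocks, take a side source $(A,B)$ for $(X^n,Y^n,Z^n)$ and attach one copy of it to every letter. In each block, one copy serves the block, and each of the other $n-1$ copies separately yields key at rate $I(A;B)$. Hence $n\mathsf D(X;Y\|Z)\le\mathsf D(X^n;Y^n\|Z^n)$, and both lower bounds follow.

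*Converse.* Consider codes of rate $R$ for the enlarged source. Put $\bar X=(X^n,A^n)$ and $\bar Y=(Y^n,B^n)$. By (4) and the chain $K_A-(\bar X,F)-\bar Y$,
$$I(\bar X;\bar Y)=L(F;\bar X,\bar Y)+I(K_A;\bar Y|F)+I(\bar X;\bar Y|F,K_A).$$
Secrecy and Fano's inequality give $I(K_A;\bar Y|F)\ge I(K_A;K_B|F)\ge nR-o(n)$. Removing $A^n$ and $B^n$ cannot increase the other two terms. Therefore
$$L(F;X^n,Y^n)+I(X^n;Y^n|F,K_A)\le n\big[I(X;Y)+I(A;B)-R\big]+o(n).\tag{10}$$

We also have $(F,K_A)-(X^n,Y^n)-Z^n$ and $I(K_A;Z^n|F)=o(n)$. Taking $T=K_A$ in (6) proves the first converse. Discreet codes satisfy $I(F,K_A;Z^n)=o(n)$, so taking $T=(F,K_A)$ in (5) proves the second. ∎

## 3 Achievability of the rate $I(X;Y)$

**Theorem 2.** *For every finite source:*

(i) *$S_\circ^+(X;Y\|Z)=I(X;Y)$ if and only if a witness (3) exists.*

(ii) *$S^+(X;Y\|Z)=I(X;Y)$ if and only if $\Gamma(X;Y\|Z)=0$.*

Sufficiency follows from Theorem 1. Necessity is proved in Appendix A.2.

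**Remark 1.** Criterion (ii) involves one copy of the source, but we have no bound on $r$ or on the alphabets in (6), and we do not claim that it is computable. Since $S\le S^+$, the condition $\Gamma=0$ is also necessary for $S=I(X;Y)$.

### 3.1 $Z$ is a function of $(X,Y)$

We first note that every source satisfies
$$S\le S^+\le\Psi,\qquad 0\le S^+_\circ\le S^+.\tag{11}$$
Only $S^+\le\Psi$ needs an argument. Apply (2) to the enlarged source, with $J$ generated from $(X,Y)$. The first term increases by $I(A;B)$. The maximum over $(U,V)$ does not increase, because $(U,V)-(X,A,Y,B)-(J,Z)$ then implies $(U,V)-(X,Y)-(J,Z)$.

**Corollary 1.** *If $X,Y$ are binary and $Z$ is a function of $(X,Y)$, then $S^+_\circ=S^+=\Psi$. For every XOR source, the common value is $I(X;Y)$.*

*Proof.* By (11) and Theorem 2(i), it suffices to show that a witness exists or $\Psi=0$.

If $Z$ is constant, $T=(X,Y)$ is a witness. If $Z$ determines $X$ or $Y$, then $\Psi\le I(X;Y|Z)=0$. Up to relabeling, the remaining functions are the integer sum, AND and XOR.

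For the sum and AND, [1, Theorem 2] and its proof give a witness when $\operatorname{Cov}(X,Y)\le0$, and give $\Psi=0$ otherwise.

For XOR there is a direct witness. Draw $T_z\sim P_{X,Y|Z=z}$ for $z=0,1$, independently of each other and of $Z$, and set $(X,Y)=T_Z$. Two cells of opposite parity share a row or a column. Hence $X$ or $Y$ is constant given $T=(T_0,T_1)$. ∎

**Example 1.** The two criteria of Theorem 2 differ. Let $(X,Y,Z)$ be a uniformly random ordering of three cards. Under any product distribution supported on $\{x\ne y\}$, either $X$ or $Y$ is constant, so $Z$ misses a value. Thus there is no witness.

Now let $F_1=Y$ with probability $1/3$ and $F_1=Z$ otherwise, and let $F_2=\mathbf 1[F_1=Y]$. Then $I(F_1;Y)=I(F_2;X|F_1)=0$. If $F_2=1$, then $Y$ is known, and we take $T$ constant. If $F_2=0$, then $Z$ is known, and we take $T=X$. Hence $\Gamma=0$ and
$$S_\circ^+<S^+=\Psi=I(X;Y)=\log\tfrac32 .$$
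In particular, a witness is not necessary for $\Psi=I(X;Y)$.

## 4 On the gap between $S$, $S^+$ and $\Psi$

Call an upper bound $\Phi\ge S$ *subadditive with respect to side sources* if, for all sources and side sources,
$$\Phi(X,A;Y,B\|Z)\le\Phi(X;Y\|Z)+I(A;B).\tag{12}$$
This includes $\Psi$. It also includes every bound that is subadditive over independent sources and never exceeds the mutual information.

**Corollary 2.** *$S^+$ is the smallest upper bound on $S$ that satisfies (12). Every such bound is at least $I(X;Y)$ on every source with a witness, and hence on every XOR source.*

*Proof.* $S^+$ satisfies (12) by Lemma 1(b). If $\Phi\ge S$ satisfies (12), then $\Phi\ge S^+$ by Definition 1. Theorem 2(i) and (11) complete the proof. ∎

Conjecture 1 of [1] asserts that, for all joint distributions,
$$S(X;Y\|Z)-S(X';Y'\|Z')\le S_{\rm ow}(X,Y\to Z'\|Z)+I(Y',Z';X|X')+I(X',Z';Y|Y')+I(X;Y|X',Y',Z'),$$
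where $S_{\rm ow}$ is the one-way key capacity.

**Corollary 3.** *Conjectures 1 and 2 of [1] are not both true.*

*Proof.* Put $X=(X',A)$, $Y=(Y',B)$ and $Z=Z'$, where $(A,B)$ is a side source. The right side above becomes $I(A;B)$, so Conjecture 1 implies $S=S^+$. By Corollary 1, $S=I(X;Y)$ would then hold for all XOR sources. ∎

**Remark 2.** Lemma 2 says that $S^+(X,T;Y\|Z)-S^+(X;Y\|Z)\le I(T;Y|X)$ whenever $T-(X,Y)-Z$. This is the one-sided form of Conjecture 1 from [1, Appendix C], under that Markov condition and with $S^+$ in place of $S$.

## 5 Is the side source needed in the XOR case?

The side sources in Lemma 2 grow without bound. For XOR sources with full support, a fixed one attains the supremum in Definition 1.

Let $\alpha=\mathbb P[Z=1|Y=0]$ and $\beta=\mathbb P[Z=1|Y=1]$. Complementing both $X$ and $Y$ exchanges these numbers, so we may assume $\alpha\le\beta$.

**Theorem 3.** *Consider an XOR source with $P_{X,Y}$ of full support. Let $B$ be uniform on $\mathbb Z_N$, and let $A=B+E \bmod N$, where $E$ is independent of $B$ and*
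$$\mathbb P[E=e]\propto\theta^e\quad(0\le e<N),\qquad\theta=\frac{\beta}{1-\alpha}.$$
*Put $\mu_N=(1-\alpha)\mathbb P[E\ne0]$. If $N\ge2$ and $\mu_N\ge\beta-\alpha$, which holds for all large $N$, then*
$$S(X,A;Y,B\|Z)=I(X;Y)+I(A;B).$$

*Proof.* As $N\to\infty$, $\mu_N$ tends to $\min\{1-\alpha,\beta\}$. Full support makes this limit larger than $\beta-\alpha$. It remains to show that the deficit of the enlarged source is zero.

Bob passes $U=B-Y$ to Alice, who computes $T=A-U=Y+E$. Since $U$ is independent of $(X,Y,Z,T)$, Lemma 1(c) and (b) give
$$D(X,A;Y,B\|Z)\le D(X,T;Y\|Z).$$

For $t\ne0$, the choice of $\theta$ gives
$$\mathbb P[X=0,T=t\,|\,Y=0]=(1-\alpha)\mathbb P[E=t]=\beta\,\mathbb P[E=t-1]=\mathbb P[X=0,T=t\,|\,Y=1].$$
These outcomes tell Alice nothing about $Y$, and their total probability is $\mu_N$. On them she sets $V=1$ with probability $(\beta-\alpha)/\mu_N$. Otherwise she sets $V=0$.

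Then $\mathbb P[V=1|Y]=\beta-\alpha$, so $I(V;Y)=0$. Given $V=1$, the pair $(X,T)$ is independent of $Y$, so the conditional deficit is zero. Moreover,
$$\mathbb P[V=0,Z=1|Y=0]=\alpha=\beta-(\beta-\alpha)=\mathbb P[V=0,Z=1|Y=1].$$
Thus $Y$ and $Z$ are independent given $V=0$, and that conditional deficit is zero by Lemma 1(e). Lemma 1(a) and (d) finish the proof. ∎

For example, if $\alpha=0.1$ and $\beta=0.2$, a doubly symmetric binary side source with crossover probability $2/11$ suffices.

Whether the side source can always be dropped from Theorem 3 is the question raised by the XOR conjecture, and we leave it open. For discreet codes we can answer the corresponding question, with no limit on the number of rounds.

**Theorem 4.** *For an XOR source with $P_{X,Y}$ of full support, $S_\circ(X;Y\|Z)=I(X;Y)$ if and only if two of $X,Y,Z$ are independent. Otherwise $S_\circ<S_\circ^+=I(X;Y)$.*

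The proof is in Appendix A.3.

## Appendix A: Some of the Proofs

### A.1 Proof of Lemma 1

(a) Alice can generate $U$ or ignore it, and $I(X,U;Y)=I(X;Y)$.

(b) Run a separate code of rate close to $I(A;B)$ on the side source. Its transcript and key are independent of everything else. The reverse inequality for the assisted deficits holds because two independent side sources together form a side source.

(c) Since $I(X;Y,U)=I(X;Y)+H(U|Y)$, we must show that giving $U$ to Bob costs at most $H(U|Y)$ in key rate. Alice sends a Slepian–Wolf bin index $M$ of $U^n$ at rate $H(U|Y)+\epsilon$. Bob decodes $U^n$, and they run a code of rate $R$ for $(X;Y,U\|Z)$.

Decoding errors have vanishing probability, so they change conditional entropies of $K_A$ and of $Z^n$ by $o(n)$. Hence
$$H(K_A|Z^n,F,M)\ge n\big(R-H(U|Y)-\epsilon\big)-o(n),\qquad H(K_A|K_B)=o(n).$$
Applying (1) to independent repetitions of the block proves the claim for $D$. Attaching a side source first proves it for $D^+$.

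For $D_\circ^+$, add to the side source a common variable of entropy $H(U|Y)+2\epsilon$, and extract from it a one-time pad for $M$. The cost is the same as $\epsilon\to0$, and the encrypted index preserves discreetness.

(d) Alice announces $U^n$. The parties group the coordinates by the value of $U$ and run a code for each conditional source. The bound follows from $I(X;Y)=I(U;Y)+I(X;Y|U)$.

In the assisted cases, attach the product of the side sources chosen for the different values of $U$, and turn the unused factors into key as in (b). If $I(U;Z)=0$ and the component codes are discreet, so is the combined code.

(e) Hashing the common sequence $T^n$ gives key at rate $H(T|Z)$ without communication. Since $I(X,T;Y,T)=H(T)+I(X;Y|T)$, the first bound follows. For the second, pass $X$ to Bob by (c) and take $T=X$. ∎

### A.2 Proof of necessity in Theorem 2

We prove (ii), and obtain (i) along the way as the case of constant $F$. Step 1 uses the idea of weakening correlations by revealing a few random coordinates [14, 15]. Step 3 draws on the conditionally independent copies of [16] and on the chain-rule arguments used for direct products in [17].

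Let $W_i=(X_i,Y_i)$ and $c=\max\{1,\log|\mathcal X||\mathcal Y|\}$. Fix $\eta\in(0,1/4)$, and let $\epsilon>0$ be sufficiently small in terms of $\eta$ and $c$. By Theorem 1, there are $n$ and $(F,T)-W^n-Z^n$ with
$$L(F;X^n,Y^n)+I(X^n;Y^n|F,T)+I(T;Z^n|F)\le\epsilon n.\tag{13}$$
By taking independent copies, we may assume $\epsilon n\ge1$.

Apply an independent uniform permutation $\Pi$ to the coordinates before generating $(F,T)$. All information quantities below are conditioned on $\Pi$, unless $\Pi$ is included in one of their arguments. They are therefore invariant under relabeling the coordinates. We refer to this as *symmetry*.

**Step 1: choosing a scale.** For $k<n$, the function
$$\varphi(k)=H(W_n|F,W^k)+H(W_n|F,T,W^k)$$
is non-increasing and takes values in $[0,2c]$. Set $k_0=\lceil\epsilon n\rceil$ and $k_{s+1}=k_s+2\lceil k_s/\eta\rceil$. Then $k_s\le2\epsilon n(1+4/\eta)^s$. For small $\epsilon$, the first $\lceil2c/\eta\rceil$ steps therefore stay below $n$, and in one of them $\varphi$ drops by at most $\eta$.

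We obtain integers $k,m$ with $\epsilon n\le k\le\eta m$ and $k+2m<n$ such that $V=(F,W^k)$ satisfies
$$I(W_n;W_{k+1}^{k+2m}|V)\le\eta,\qquad I(W_n;W_{k+1}^{k+2m}|V,T)\le\eta.\tag{14}$$

**Step 2: the terms involving $T$.** For $k\le j<k+m$, (14) and symmetry give
$$I(X_n;Y_n|V,T)\le I(X_{j+1};Y_{j+1}|F,T,W^j)+\eta,$$
$$I(T;Z_n|V)\le I(T;Z_{j+1}|V,Z_{k+1}^j)+\eta.$$
The second line also uses $I(Z_n;Z_{k+1}^j|V)\le I(W_n;W_{k+1}^j|V)$.

Summed over $j$, the information terms on the right of the first line are at most $I(X^n;Y^n|F,T)\le k$. Those of the second line are at most $I(T;Z^n|F)+H(W^k)\le2ck$. Averaging over $j$ gives
$$I(X_n;Y_n|V,T)\le2\eta,\qquad I(T;Z_n|V)\le(1+2c)\eta.\tag{15}$$

In case (i), Theorem 1 supplies (13) with constant $F$. Then $(\Pi,V)$ is independent of $Z_n$. Using $(\Pi,V,T)$ as the auxiliary variable in (5) gives $G\le(3+2c)\eta$. Hence $G=0$, and a witness exists.

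**Step 3: the term $L$.** Regard $W^k$ as one more message, so that $V=(V_1,\dots,V_{r+1})$. By (13), $L(V;X^n,Y^n)\le2ck$.

Given $(\Pi,V)$, draw $\tilde X^n$ and $\tilde Y^n$ from the conditional laws of $X^n$ and $Y^n$, independently of each other and of everything else. Symmetry continues to hold for the coordinates $k+1,\dots,n$. Note that $L$ depends only on the joint laws of the messages with each party's variable separately.

Let $\hat X$ and $\hat Y$ be any subvectors of $\tilde X^n$ and $\tilde Y^n$. Since $I(\hat X;\hat Y|V)=0$, identity (4) gives
$$I(\hat X;\hat Y)+\sum_{t\text{ odd}}I(V_t;\hat Y|\hat X,V^{t-1})+\sum_{t\text{ even}}I(V_t;\hat X|\hat Y,V^{t-1})=L(V;\hat X,\hat Y)\le2ck.\tag{16}$$

For $0\le i,j<m$, put $M_{ij}=(\tilde X_{k+1}^{k+i},\tilde Y_{k+m+1}^{k+m+j})$ and
$$a_{ij}=I(M_{ij};\tilde Y_n)+\sum_{t\text{ odd}}I(V_t;\tilde Y_n|M_{ij},V^{t-1}),\qquad b_{ij}=\sum_{t\text{ even}}I(V_t;\tilde X_n|M_{ij},V^{t-1}).$$
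By symmetry, the index $n$ in $a_{ij}$ can be replaced by $k+m+j+1$. The $\tilde Y$'s are i.i.d. The chain rule therefore turns $\sum_ja_{ij}$ into the first two terms of (16), with $\hat X=\tilde X_{k+1}^{k+i}$ and $\hat Y=\tilde Y_{k+m+1}^{k+2m}$. So $\sum_ja_{ij}\le2ck$. Similarly, $\sum_ib_{ij}\le2ck$.

Hence some pair $(i,j)$ has $a_{ij}+b_{ij}\le4ck/m\le4c\eta$. For this pair, set $F'_1=(\Pi,M_{ij},V_1)$ and $F'_t=V_t$ for $t\ge2$. Then
$$L(F';\tilde X_n,\tilde Y_n)=a_{ij}+b_{ij}\le4c\eta.\tag{17}$$

**Step 4: returning to the source.** The variable $M_{ij}$ was generated from $(\Pi,V)$ alone. Thus $(F',T)-W_n-Z_n$, and (15) holds with $F'$ in place of $V$. For the same reason, the relative entropy of the law of $(F',\tilde Y_n)$ with respect to that of $(F',Y_n)$ equals
$$I(M_{ij};\tilde Y_n|V)=I(Y_{k+m+1}^{k+m+j};Y_n|V)\le\eta .$$

By Pinsker's inequality, we can recouple $Y_n$ and $\tilde Y_n$ given $F'$ so that they differ with probability at most $\sqrt\eta$. This preserves the joint law of each with $F'$. By the chain rule,
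$$\sum_{t\text{ odd}}I(F'_t;Y_n|F'^{\,t-1})\le\sum_{t\text{ odd}}I(F'_t;\tilde Y_n|F'^{\,t-1})+I(F';Y_n|\tilde Y_n).$$
The last term is at most $H(Y_n|\tilde Y_n)\le h(\sqrt\eta)+c\sqrt\eta$, by Fano's inequality. The even rounds are handled in the same way with $X_n$.

Combining this with (15) and (17) gives
$$\Gamma(X;Y\|Z)\le(3+6c)\eta+2h(\sqrt\eta)+2c\sqrt\eta .$$
Letting $\eta\to0$ completes the proof. ∎

### A.3 Proof of Theorem 4

If $X$ and $Y$ are independent, there is nothing to prove. If $X$ or $Y$ is independent of $Z$, the one-way protocol in which that party speaks and supplies the key is discreet and achieves $I(X;Y)$.

Suppose now that no two of the variables are independent, and that discreet codes achieve $I(X;Y)$. Append $K_A$ to the transcript, and call the resulting interactive transcript $T=(T_1,\dots,T_s)$. By (10), secrecy and discreetness,
$$I(X^n;Y^n|T)=o(n),\qquad I(T;Z^n)=o(n).$$

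**Reduction to one letter.** As in [6], let $Q$ be an independent uniform index, and put
$$(X,Y,Z)=(X_Q,Y_Q,Z_Q),\qquad U_0=(Q,X^{Q-1},Y_{Q+1}^n),\qquad U=(U_0,T).$$
The variable $U_0$ is independent of $(X,Y)$. Given $(U_0,X)$, the parties' remaining observations $X_{Q+1}^n$ and $Y^Q$ are independent, and interactive communication preserves this independence. Thus $T_t-(X,U_0,T^{t-1})-Y$ in Alice's rounds. The symmetric chain holds in Bob's rounds.

The chain rule gives $nI(X;Y|U)\le I(X^n;Y^n|T)$, so $I(X;Y|U)\to0$. It also gives
$$\begin{aligned}nH(Z)-o(n)\le H(X^n,Y^n|T)&=H(X^n|Y^n,T)+H(Y^n|X^n,T)+o(n)\\&\le n\big[H(X|Y,U)+H(Y|X,U)\big]+o(n).\end{aligned}\tag{18}$$

Let $q_t$ be the posterior law of $(X,Y)$ given $(U_0,T^t)$. This is a martingale with $q_0=P_{X,Y}$. Each step multiplies it by a function of $x$ or by a function of $y$. So every $q_t$ lies in the compact set
$$\{q:\ q(0,0)q(1,1)=\kappa\,q(0,1)q(1,0)\},$$
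where $\kappa\ne1$ is the odds ratio of $P_{X,Y}$.

On this set, $I_q(X;Y)=0$ forces $X$ or $Y$ to be constant (compare [6, Lemma 8]). In that case $H_q(X|Y)+H_q(Y|X)=H_q(Z)$. By compactness, for each $\epsilon>0$ there is $C_\epsilon$ such that, on the whole set,
$$H_q(X|Y)+H_q(Y|X)\le H_q(Z)+\epsilon+C_\epsilon I_q(X;Y).$$
Averaging over $U$ and using (18), we conclude that $I(U;Z)\to0$.

**The posterior cannot leave a neighborhood of $P_{X,Y}$.** Write $\zeta(q)=q(Z=1)$. By Pinsker's inequality,
$$\mathbb E\big(\zeta(q_s)-\zeta(q_0)\big)^2\to0 .$$

Since no two of the variables are independent, there are $\rho,\gamma>0$ with the following property. Every $q$ with $\|q-q_0\|_2\le\rho$ has full support and satisfies
$$I_q(X;Y)\ge\gamma,\qquad |q(Z{=}1|X{=}1)-q(Z{=}1|X{=}0)|\ge\gamma,\qquad|q(Z{=}1|Y{=}1)-q(Z{=}1|Y{=}0)|\ge\gamma.$$
Alice's messages preserve the conditional law of $Y$ given $X$, and Bob's preserve that of $X$ given $Y$. So whenever $q_{t-1}$ is in this ball,
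$$|\zeta(q_t)-\zeta(q_{t-1})|\ge\tfrac\gamma2\|q_t-q_{t-1}\|_1\ge\tfrac\gamma2\|q_t-q_{t-1}\|_2 .$$

Let $\tau$ be the first exit time from the ball, or $s$ if there is no exit. Orthogonality of martingale increments gives
$$\rho^2\,\mathbb P[\text{exit}]\le\mathbb E\|q_\tau-q_0\|_2^2\le\frac4{\gamma^2}\,\mathbb E\big(\zeta(q_s)-\zeta(q_0)\big)^2\to0 .$$
Therefore $I(X;Y|U)\ge\gamma\,(1-\mathbb P[\text{exit}])\to\gamma$. This contradicts $I(X;Y|U)\to0$. ∎
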